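# Backward Induction Can Fail in the Finite Horizon Merton Problem: A Uniqueness Criterion for Smooth Subgame Perfect Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Merton problem with a finite horizon, power or logarithmic utility, a smooth discount function, and one stock with smooth deterministic coefficients. It has a known wealth independent subgame perfect strategy, and we ask whether there are others. Suppose that the agent is present biased and that the Merton proportion, as a function of time, has only nondegenerate critical points. This condition on the market is open and dense. We prove that the known strategy is unique among uniformly smooth feedback functions of time, stock price and wealth, with marginal propensity to consume bounded away from zero, if and only if the Merton proportion is monotone. Otherwise the extended Hamilton Jacobi Bellman (HJB) equation has a continuum of $C^\infty$ solutions, strictly concave in wealth, which coincide on a final time interval. If the agent conditions on the value of a suitable fund in place of the stock price, such a continuum exists in every market of this class, Black–Scholes included, for every stationary non exponential discount function. The new equilibria are small perturbations of the known one. They arise from an instability of the utility weighted discount rate, which drives a cascade from infinitely fine oscillations in wealth to coarse ones.

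## 1 Introduction

An agent with a non constant discount rate plays a game against her future selves. Ekeland and Pirvu [8] formulated this game for the Merton problem and found a subgame perfect strategy whose investment and consumption ratios do not depend on wealth. Conclusions about the agent's behaviour are drawn from that strategy, so it matters whether it is the only one.

On an infinite horizon, multiplicity is familiar from saving and growth models [6, 9, 10]. On a finite horizon one expects backward induction to remove it, at least when each self faces a smooth, strictly concave problem. The lack of a uniqueness theory was noted by Ekeland, Mbodji and Pirvu [7]. Mbodji and Pirvu [16] let strategies depend on time, stock price and wealth, and characterize an equilibrium through its *utility weighted discount rate*. They obtain uniqueness among wealth independent strategies. Mbodji [15] studies a marginal utility version of this rate for general utilities, constant coefficients, and strategies depending on time and wealth only.

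The general theory of the extended HJB equation goes back to Yong [17] and Björk, Khapko and Murgoci [2]. Lü, Ma and Wang [13] recently proved global existence and uniqueness for bounded smooth data, a unique Lipschitz optimizer of the Hamiltonian, and uniformly elliptic controlled diffusion. In [14] they treat degenerate diffusions. Among other results, they show that for each smooth time inconsistent discount function one can choose a smooth model with two classical solutions. Finite horizon multiplicity is also known under random risk aversion [18]. These results do not decide the Merton problem. Its dynamics and utility are prescribed, and it is degenerate because one Brownian motion drives both the stock and the wealth.

We decide the question, within a class of smooth strategies, for present biased agents and an open and dense set of markets with deterministic coefficients. Multiplicity occurs on an open set of markets. It occurs with analytic data, hyperbolic discounting and arbitrarily short horizons.

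Two elements of our reduction come from earlier work. We regard the payoff as a function of the date from which it is evaluated, as in [14, 17], and we use the logarithm of marginal value as a coordinate, as in [15]. The idea of producing nonuniqueness by a cascade from infinite frequency comes from dispersive and fluid equations; see Christ [4], Coiculescu and Palasek [5], and Cheskidov, Dai and Palasek [3]. Chains of transient amplifications also appear in Bedrossian [1]. The solutions in [3, 4, 5] are weak or singular at the branching time. Ours are $C^\infty$ across it, because each step is powered by linear amplification.

**Contributions**: Theorem 5.1 constructs a continuum of smooth equilibria. They branch at any interior date where the ratio of the market price of risk to the volatility of the observed asset has a critical point of finite order, provided the utility weighted and instantaneous discount rates differ there. Theorem 5.2 is the complementary uniqueness result. Corollary 5.3 combines them into an exact criterion. Corollary 5.4 shows that, among stationary discount functions, only exponentials give uniqueness whichever fund the agent observes.

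**Organization of the paper**: Sections 2 and 3 set up the game. Section 4 turns the extended HJB equation into a system for marginal values. The theorems are in Section 5, and Section 6 explains their mechanism. Section 7 concludes, and the Appendix contains the proofs.

## 2 The Model

### 2.1 The Financial Market

Fix $T<\infty$ and a one dimensional Brownian motion $W$. The interest rate $r$, the market price of risk $\theta$ and the volatility $\sigma>0$ are $C^\infty$ functions of $t\in[0,T]$. The stock price and the wealth satisfy
$$dS=S[(r+\sigma\theta)\,dt+\sigma\,dW],\qquad dX=X[(r+\sigma\theta\pi-c)\,dt+\sigma\pi\,dW],$$
where $\pi$ and $c$ are the investment and consumption ratios. These markets satisfy the standing assumption of [16].

Besides time and wealth, the agent conditions on a *signal*
$$dY=b_0(t)\,dt+b(t)\,dW,$$
with $b_0,b$ smooth. The setting of [16] is $Y=\log S$, so that $b=\sigma$. If $Y$ is the log value of a fund with deterministic equity share $\varpi(t)$, then $b=\sigma\varpi$.

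### 2.2 Time Preferences and Risk Preferences

The discount function $h(t,s)$ is smooth and positive on $0\le t\le s\le T$, with $h(t,t)=1$. We fix a smooth extension to $[0,T]^2$. The discount rate is $\rho(t,s)=\partial_th(t,s)/h(t,s)$.

We call $h$ *stationary* if $h(t,s)=h_0(s-t)$, and *present biased* if $\rho(t,s)<\rho(t,t)$ for all $t<s$. Hyperbolic and generalized hyperbolic discount functions have both properties.

The utility is $U(x)=x^\gamma/\gamma$ with $\gamma<1$, where $\gamma=0$ means $U=\log$. Set $p=1/(1-\gamma)$.

### 2.3 The Expected Utility

Given $Y(t)=y$ and $X(t)=x$, the self at time $t$ has the criterion
$$J(t,y,x;\pi,c)=\mathbb E\Big[\int_t^Th(t,s)U(c(s)X(s))\,ds+h(t,T)U(X(T))\Big].$$

## 3 Subgame Perfect Strategies

Write $C_b^\infty$ for the smooth functions on $[0,T]\times\mathbb R^2$ that are bounded together with all their derivatives.

**Definition 3.1.** A feedback strategy $(\pi,c)(t,y,x)$ is *regular* if $\pi$ and $c$ belong to $C_b^\infty$ as functions of $(t,y,\log x)$, and $\inf\partial_x(xc)>0$.

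The last condition implies $\inf c>0$. The following is the equilibrium notion of [8, 16], with bounded deviations.

**Definition 3.2.** A regular strategy is *subgame perfect* if, for all $t<T$, $y\in\mathbb R$, $x>0$, and all progressively measurable $(\pi',c')$ with $\pi'$ and $\log c'$ bounded,
$$\liminf_{\epsilon\downarrow0}\frac{J(t,y,x;\pi,c)-J(t,y,x;\pi_\epsilon,c_\epsilon)}{\epsilon}\ge0.$$
Here $(\pi_\epsilon,c_\epsilon)$ uses $(\pi',c')$ on $[t,t+\epsilon]$ and the feedback $(\pi,c)$ afterwards.

## 4 The Value Function

### 4.1 The Extended HJB

Let $E$ be the separable Hilbert space of smooth functions on $[0,T]$ with finite norm
$$\|F\|^2=\sum_{i\ge0}2^{-i}(1+\|h\|_{C^{2i}})^{-2}\|F^{(i)}\|_{L^2}^2 .$$
The weights make $H(s)=h(\cdot,s)$ a smooth $E$-valued function. The functionals
$$\ell_0(t)F=F(t),\qquad \ell_1(t)F=F'(t)$$
depend smoothly on $t$. They satisfy $\ell_0'=\ell_1$, $\ell_0(t)H(t)=1$ and $\ell_1(t)H(t)=\rho(t,t)$.

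For a regular strategy put
$$\mathcal J(t,y,x)=\mathbb E\Big[\int_t^TH(s)U(c(s)X(s))\,ds+H(T)U(X(T))\Big]\in E,\qquad V=\ell_0\mathcal J=J.$$
Let $\mathcal A^{\pi,c}$ be the generator of $(Y,X)$.

**Lemma 4.1.** *A regular strategy is subgame perfect if and only if*
$$U'(xc)=V_x,\qquad \theta V_x+bV_{xy}+\sigma\pi xV_{xx}=0. \tag{4.1}$$
*In that case $V$ is smooth, $V_{xx}<0$, and $(V,\pi,c)$ solves the extended HJB equation*
$$V_t+\sup_{\pi'\in\mathbb R,\,c'>0}\{\mathcal A^{\pi',c'}V+U(xc')\}=\ell_1\mathcal J,\qquad V(T,y,x)=U(x), \tag{4.2}$$
*with $(\pi,c)$ as the unique maximizer.*

### 4.2 The Utility Weighted Discount Rate

For a regular strategy, replace wealth by the coordinate $\xi=\log U'(xc)$ and define
$$A(t,y,\xi)=\frac{\mathcal J_x}{U'(xc)\,\partial_x(xc)}=-\frac1p\,e^{(p-1)\xi}\,\partial_\xi\mathcal J .$$
Introduce the operators
$$\Xi=b\partial_y-\theta\partial_\xi,\qquad \mathcal L_0=\tfrac12\Xi^2+b_0\partial_y-(r+\tfrac12\theta^2)\partial_\xi,\qquad \mathcal L=\mathcal L_0+(p-1)\theta\,\Xi .$$

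**Proposition 4.2.** *The map $(\pi,c)\mapsto A$ is a bijection from the regular subgame perfect strategies onto the $E$-valued $C_b^\infty$ solutions, with $\inf\ell_0A>0$, of*
$$A_t+\mathcal LA+\partial_\xi(qA)+(p-1)\big(r+\tfrac p2\theta^2-q\big)A+H=0,\qquad A(T)=H(T),\qquad q=\frac{\ell_1A}{\ell_0A}. \tag{4.3}$$
*Its inverse is given by*
$$x=\mathcal X(t,y,\xi)=\int_\xi^\infty pe^{-p\xi'}\ell_0A(t,y,\xi')\,d\xi',\qquad xc=e^{-p\xi},\qquad \sigma\pi x=\Xi\mathcal X. \tag{4.4}$$

Thus $1/\ell_0A$ is the marginal propensity to consume, and $q$ is the marginal utility weighted discount rate.

A solution $\bar A$ depending only on $t$ satisfies $\bar A'+\kappa\bar A+H=0$, where
$$v=\ell_0\bar A,\qquad Q=\ell_1\bar A/v,\qquad \kappa=(p-1)\big(r+\tfrac p2\theta^2-Q\big).$$
This ordinary differential equation has a unique local solution, and
$$\bar A(t)=\int_t^TH(s)e^{\int_t^s\kappa}\,ds+H(T)e^{\int_t^T\kappa}. \tag{4.5}$$
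Hence $Q(t)$ is an average of $\rho(t,s)$, $s\in[t,T]$, with positive weights. It follows that $\bar A$ stays bounded and $v$ stays away from zero, so the solution is global.

The function $Q$ is the utility weighted discount rate of [16]. The corresponding strategy is the wealth independent one,
$$\bar\pi=p\theta/\sigma,\qquad \bar c=1/v .$$
We call $\bar\pi$ the Merton proportion.

## 5 Main Results

### 5.1 A Continuum of Smooth Equilibria

**Theorem 5.1.** *Suppose that $t_0\in(0,T)$ and $\beta\in\mathbb R$ satisfy:*

1. *$Q(t_0)\ne\rho(t_0,t_0)$;*
2. *$\beta b-\theta$ has a zero of finite order at least two at $t_0$.*

*Then there is a continuum of regular subgame perfect strategies that equal $(\bar\pi,\bar c)$ on $[t_0,T]$ and whose consumption ratio depends on wealth. They can be taken arbitrarily close to $(\bar\pi,\bar c)$ in any $C^j$ norm in the variables $(t,y,\log x)$.*

By Lemma 4.1, these strategies give distinct $C^\infty$ solutions of (4.2), all strictly concave in wealth.

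### 5.2 Uniqueness

Put
$$\Sigma(t,s)=\min_{\beta\in\mathbb R}\int_t^s(\beta b-\theta)^2\,dt' .$$
This is the conditional variance of $\int_t^s\theta\,dW$ given the increment of the signal.

**Theorem 5.2.** *Suppose that for every $t_1\in(0,T)$ there is a constant $C$ such that*
$$\Sigma(t,s)\ge C^{-1}(T-t)^2(s-t)^3,\qquad t_1\le t\le s\le T.$$
*Then $(\bar\pi,\bar c)$ is the only regular subgame perfect strategy.*

### 5.3 The Criterion

**Corollary 5.3.** *Let $Y=\log S$ and let $h$ be present biased. Suppose that every critical point of $\bar\pi$ in $[0,T]$ is nondegenerate. If $\bar\pi$ is monotone, there is exactly one regular subgame perfect strategy. If $\bar\pi$ is not monotone, there is a continuum of them.*

The nondegeneracy condition is open and dense among the markets of Section 2.

For example, take hyperbolic discounting, constant $r$, constant $\theta\ne0$, and any $\sigma_0,\sigma_1>0$. The regular equilibrium is unique when $\sigma(t)=\sigma_0+\sigma_1t$. There is a continuum when $\sigma(t)=\sigma_0+\sigma_1(t-T/2)^2$. The two markets have exactly the same attainable wealth and consumption processes.

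**Corollary 5.4.** *Fix any market of Section 2, for instance a Black–Scholes market, and a stationary discount function.*

1. *If $h_0$ is exponential on $[0,T]$, the regular subgame perfect strategy is unique for every signal.*
2. *Otherwise there is a fund with deterministic equity share whose log value, used as the signal, yields a continuum of regular subgame perfect strategies.*

**Remark 5.5.** When $\beta=0$, the strategies constructed in Theorem 5.1 do not depend on $y$. For a present biased agent, a double zero of $\theta$ in $(0,T)$ therefore destroys uniqueness even among functions of time and wealth alone.

## 6 Instability of the Subgame Perfect Discount Rate

Set
$$\ell=\frac{\ell_1}{v},\qquad f=\frac{\bar A}{v}-H,\qquad \Gamma=\ell f=\frac{Q(t)-\rho(t,t)}{v(t)},\qquad \mathcal D=-\partial_t-\mathcal L-Q\partial_\xi .$$

**Lemma 6.1.** *Let $A$ be as in Proposition 4.2. Write $A=(1+u)\bar A+g$ with $u$ scalar and $\ell_0g=0$, and put $P=\ell g$. Then $q=Q+P/(1+u)$, $u(T)=0$, $g(T)=0$, and*
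$$\begin{aligned}\mathcal Du&=(\partial_\xi-p)P-u/v,\\ \mathcal Dg&=\kappa g+P\bar A+uf+(\partial_\xi+1-p)\frac{Pg}{1+u}.\end{aligned} \tag{6.1}$$
*Conversely, every $C_b^\infty$ solution of (6.1) with $P=\ell g$, zero terminal data and $\inf u>-1$ arises in this way.*

The rest of this section is an informal guide to Theorem 5.1. Let $\tau=t_0-t$, and consider perturbations that oscillate with frequency $k$ in $\xi+\beta y$.

Without noise, the leading terms of (6.1) are $u_\tau=ikP$ and $P_\tau=\Gamma u$. A ripple in the discount rate changes the marginal propensity to consume. This shifts weight between immediate and later consumption, and so feeds back into the discount rate whenever $Q\neq\rho(t,t)$. The resulting growth rate is $\sqrt{|\Gamma|k/2}$.

Noise damps the ripple at rate $\frac12(\beta b-\theta)^2k^2$. If $(\beta b-\theta)^2$ is of order $\tau^N$, the logarithm of the largest amplification is of order $k^\delta$, where
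$$\delta=\frac12-\frac3{2N}.$$
A simple zero gives $N=2$ and no such growth. A double zero gives $N=4$ and growth faster than every power of $k$.

Finally, the quadratic term converts two ripples of frequencies $K$ and $K+j$ into one of frequency $j$. As we go backward in time, a fine packet grows, seeds a coarser packet, and dies. We will fit infinitely many such steps into an interval ending at $t_0$.

## 7 Conclusion

A finite horizon, smoothness and strict concavity do not make the time consistent Merton strategy unique. For present biased agents in generic markets with deterministic coefficients, uniqueness among regular strategies holds exactly when the Merton proportion is monotone. In particular, the restriction to wealth independent strategies in the uniqueness statement of [16] cannot simply be removed.

The equilibria constructed here are small perturbations, and we have not determined how far apart two equilibria can be. The case of exactly constant $\theta/\sigma$ with signal $\log S$ lies outside the criterion and is not decided here.

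## 8 Appendix

### 8.1 The Reduction

**Proof** (Lemma 4.1). The pair $(Y,\log X)$ solves a stochastic differential equation with $C_b^\infty$ coefficients. We use differentiability in the initial condition, which needs no ellipticity [11, Chapter 2]. It shows that $\mathcal J$ is smooth, that its derivatives grow at most polynomially in $x$ and $1/x$, and that $x^{1-\gamma}\mathcal J_x$ is $C_b^\infty$ in $(t,y,\log x)$. Moreover,
$$\mathcal J_t+\mathcal A^{\pi,c}\mathcal J+HU(xc)=0,\qquad \mathcal J(T)=H(T)U(x). \tag{8.1}$$
By Itô's formula, the gain from a deviation equals
$$\mathbb E\int_t^{t+\epsilon}\Big[(\mathcal A^{\pi',c'}-\mathcal A^{\pi,c})\ell_0(t)\mathcal J+h(t,s)\big(U(Xc')-U(Xc)\big)\Big]ds,$$
evaluated along the deviating path. Replacing $\ell_0(t)$ by $\ell_0(s)$ and $h(t,s)$ by $1$ changes this by $O(\epsilon^2)$.

Thus the strategy is subgame perfect if it maximizes the bracket in (4.2) everywhere. Constant deviations show that this is also necessary, and the maximum property implies (4.1). Conversely, (4.1) gives $V_{xx}=U''(xc)\partial_x(xc)<0$, so the bracket is strictly concave and $(\pi,c)$ is its unique maximizer. Applying $\ell_0$ to (8.1) gives (4.2). $\square$

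**Proof** (Proposition 4.2). For a regular strategy, the map $(t,y,\log x)\mapsto(t,y,\xi)$ and its inverse have bounded derivatives of every positive order. Hence $A\in C_b^\infty$.

Suppose that a regular strategy has $c(T)=1$ and that, for some $q\in C_b^\infty$, its coordinate $\xi$ follows
$$d\xi=(q-r-\tfrac12\theta^2)\,dt-\theta\,dW. \tag{8.2}$$
Then (8.1) reads $\mathcal J_t+\mathcal L_0\mathcal J+q\mathcal J_\xi+HU(e^{-p\xi})=0$. Differentiating in $\xi$ gives
$$\mathcal M(e^{(1-p)\xi}A)+e^{(1-p)\xi}H=0,\qquad A(T)=H(T), \tag{8.3}$$
where $\mathcal M=\partial_t+\mathcal L_0+\partial_\xi(q\,\cdot)$. Expanding, we see that (8.3) is the linear equation in (4.3) with this $q$.

*From strategies to solutions.* Let the strategy be subgame perfect. By (4.1), $e^\xi=V_x$ and $c(T)=1$. Differentiate (4.2) in $x$. By (4.1), the terms containing derivatives of the amounts $x\pi$ and $xc$ cancel, leaving
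$$(\partial_t+\mathcal A^{\pi,c})V_x+rV_x=\ell_1\mathcal J_x=qV_x,\qquad q=\ell_1A/\ell_0A.$$
Here $\ell_0A=1/\partial_x(xc)$ is bounded away from zero, so $q\in C_b^\infty$. The second identity in (4.1) says that $V_x$ has diffusion coefficient $-\theta V_x$. This proves (8.2), and hence (4.3).

Integrating $\ell_0A=1/\partial_x(xc)$ and matching the diffusion coefficient of wealth gives (4.4). So the map is injective.

*From solutions to strategies.* Let $A$ solve (4.3). Both $e^{p\xi}\mathcal X$ and $-e^{p\xi}\mathcal X_\xi$ are in $C_b^\infty$ and bounded away from zero. Therefore (4.4) defines a regular strategy, with $c(T)=1$.

Apply $\ell_0$ to (8.3). Use $p e^{(1-p)\xi}\ell_0A=-e^\xi\mathcal X_\xi$, the relation $\ell_1A=q\ell_0A$, and the identity $e^{-\xi}\mathcal Me^\xi=\mathcal M-\theta\Xi-r+q$. We get
$$(\mathcal M-\theta\Xi-r)\mathcal X_\xi=pe^{-p\xi}.$$
Integration from $\xi$ to $+\infty$ yields
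$$\mathcal X_t+\mathcal L_0\mathcal X+q\mathcal X_\xi=r\mathcal X+\theta\,\Xi\mathcal X-e^{-p\xi}.$$
Thus, when $\xi$ solves (8.2), $\mathcal X(t,Y,\xi)$ is the wealth process of the strategy.

The function associated with this strategy in Section 4.2 therefore solves the linear problem (8.3). By the Feynman–Kac formula it equals $A$. Consequently $V_\xi=e^\xi\mathcal X_\xi$, that is, $V_x=e^\xi=U'(xc)$. Together with (8.2), this gives (4.1). $\square$

**Proof** (Lemma 6.1). We have $\ell_0A=v(1+u)$, so $q=Q+P/(1+u)$. Using the equation for $\bar A$, we rewrite (4.3) as
$$\bar A\,\mathcal Du+uH+\mathcal Dg=\kappa g+(\partial_\xi+1-p)\Big(P\bar A+\frac{Pg}{1+u}\Big).$$
Since $\ell_0g=0$, we have $\ell_0\mathcal Dg=vP$. Applying $\ell_0$ gives the first equation of (6.1), and substituting it gives the second.

Conversely, (6.1) and $\ell_0f=0$ imply
$$\mathcal D(\ell_0g)=\kappa\,\ell_0g+(\partial_\xi+1-p)\frac{P\,\ell_0g}{1+u}.$$
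This is a linear equation with zero terminal data. Hence $\ell_0g=0$, and the computation can be reversed. $\square$

### 8.2 The Cascade

**Proof** (Theorem 5.1). Constants $C$, and those implicit in $O(\cdot)$, depend only on the model, $t_0$ and $\beta$.

**Step 1. One space variable.** Put $\tau=t_0-t$ and $\phi=\xi+\beta y+\psi(t)$, where $\psi'=-(\mathcal L+Q\partial_\xi)(\xi+\beta y)$ depends only on $t$. On functions of $(\tau,\phi)$,
$$\mathcal D=\partial_\tau-\nu\,\partial_\phi^2,\qquad \nu=\tfrac12(\beta b-\theta)^2 .$$
From now on all coefficients are regarded as functions of $\tau$. There are an integer $N\ge4$ and $\tau_*\in(0,\min(1,t_0))$ such that $\Gamma\ne0$ and $C^{-1}\tau^N\le\nu\le C\tau^N$ on $[0,\tau_*]$. Define
$$\Lambda(\tau)=\int_0^\tau\sqrt{|\Gamma|/2},\qquad M(\tau)=\int_0^\tau\nu,\qquad \Phi_k=\sqrt{|k|}\,\Lambda-k^2M,$$
$$\delta=\tfrac12-\tfrac3{2N}\ge\tfrac18,\qquad B=16(N+1).$$

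We seek a real solution $Z=(u,g)=\sum_kZ_k(\tau)e^{ik\phi}$ of (6.1) that vanishes for $\tau\le0$. The equations become
$$Z_k'=(\mathsf L_k-k^2\nu)Z_k+\big(0,(ik+1-p)F_k\big),\qquad F=\frac{Pg}{1+u}, \tag{8.4}$$
where
$$\mathsf L_k(u,g)=\big((ik-p)\ell g-u/v,\ \kappa g+(\ell g)\bar A+uf\big).$$

**Step 2. Linear estimates.** On the complexification of $\mathbb R\times E$ use the norms
$$|Z|=|u|+\|g\|,\qquad |Z|_k=(1+|k|)^{-1/2}|u|+\|g\|.$$
Let $\Pi_k(\tau,s)$ be the propagator of $\mathsf L_k$, and let $S_k(\tau,s)=e^{-k^2(M(\tau)-M(s))}\Pi_k(\tau,s)$. We claim that, in the operator norm of $|\cdot|$,
$$\|S_k(\tau,s)\|\le C\big(1+|k|(\tau-s)\big)e^{\Phi_k(\tau)-\Phi_k(s)},\qquad 0\le s\le\tau\le\tau_* . \tag{8.5}$$
The same bound holds on $[0,t_0]$ with $\Lambda(\tau)$ replaced by $C\tau$.

Put $g_*=f(0)/\Gamma(0)$, $Z_*=(0,g_*)$, $\varsigma=1+i\,\mathrm{sgn}\,\Gamma(0)$ and $\Delta=\Lambda(\tau)-\Lambda(s)$. We also claim that if $k\ge1$, $\tau\le\tau_*$ and $|Z-Z_*|_k\le\varepsilon\le1$, then the second component of $\Pi_k(\tau,s)Z$ is
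$$\tfrac12e^{\varsigma\sqrt k\,\Delta}\big(g_*+O(\varepsilon+\tau)\big)+O(1). \tag{8.6}$$

To prove these claims, take $k\ge1$. Negative $k$ follow by conjugation, and $k=0$ is immediate. Let $\lambda=\varsigma\sqrt k\,\Lambda'$, so that $\lambda^2=ik\Gamma$. For a solution of $Z'=\mathsf L_kZ$ put
$$z_\pm=P\pm\Gamma u/\lambda,\qquad g^\perp=g-Pf/\Gamma .$$
The quantity $|z_+|+|z_-|+\|g^\perp\|$ is comparable to $|Z|_k$, uniformly in $k$. Since $P'=\Gamma u+O(\|g\|)$,
$$z_\pm'=\pm\lambda z_\pm+O(|Z|_k),\qquad (g^\perp)'=O(|Z|_k).$$
Gronwall's inequality gives $|Z(\tau)|_k\le Ce^{\sqrt k\Delta}|Z(s)|_k$. This bounds $g$, and integrating the equation for $u$ gives (8.5). On $[0,t_0]$, use instead $|\mathsf L_kZ|_k\le C(1+\sqrt{|k|})|Z|_k$.

In the setting of (8.6), $z_+(s)=1+O(\varepsilon+\tau)$. Variation of constants gives
$$z_+(\tau)=e^{\varsigma\sqrt k\Delta}\big(1+O(\varepsilon+\tau)\big),\qquad |z_-(\tau)|+\|g^\perp(\tau)\|\le C+C\tau e^{\sqrt k\Delta}.$$
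Since $g=(z_++z_-)f/(2\Gamma)+g^\perp$, (8.6) follows.

**Step 3. Small solutions.** For a weight $w:\mathbb Z\to[0,\infty)$ set
$$\|Z\|_w=\sum_ke^{w(k)+|k|^{1/B^2}}|Z_k| .$$
Even with $w=0$, this norm controls every derivative in $\phi$.

Let $0<\mu\le1$. Call a weight $w(\tau,k)\ge0$ on an interval $I=[\tau',\tau'']$ *$\mu$-admissible* if it is even and subadditive in $k$ and
$$e^{w(\tau,k)-w(s,k)}\|S_k(\tau,s)\|\le C\mu^{-1}e^{-\mu|k|(\tau-s)},\qquad s\le\tau\text{ in }I. \tag{8.7}$$
For trajectories with continuous Fourier coefficients put
$$[Z]=\sum_k\sup_{\tau\in I}e^{w(\tau,k)+|k|^{1/B^2}}|Z_k(\tau)| .$$
Subadditivity makes this norm submultiplicative. By (8.7), the Duhamel operator
$$(\mathcal TF)_k(\tau)=\int_{\tau'}^\tau S_k(\tau,s)\big(0,(ik+1-p)F_k(s)\big)\,ds$$
satisfies $[\mathcal TF]\le C\mu^{-2}[F]$.

Take real initial data $Z^0+Z^1$ with
$$\|Z^0\|_{w(\tau')}\le R,\qquad \|Z^1\|_{w(\tau')}\le R^3,\qquad R/\mu^3\text{ sufficiently small}.$$
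On a ball of radius $CR/\mu$, the map $Z\mapsto\mathcal TF(Z)$ has Lipschitz constant $O(R/\mu^3)$. The contraction principle gives a real solution of (8.4) on $I$.

Let $Z^\flat=(u^\flat,g^\flat)$ be the linear evolution of $Z^0$ under $S$, and let $P^\flat=\ell g^\flat$. Then $[Z-Z^\flat]\le CR^2\mu^{-4}$, and hence $[F(Z)-P^\flat g^\flat]\le CR^3\mu^{-5}$. Therefore
$$[Z]\le CR/\mu,\qquad \big[Z-Z^\flat-\mathcal T(P^\flat g^\flat)\big]\le CR^3\mu^{-7}. \tag{8.8}$$

**Step 4. Frequencies and amplitudes.** Let $k_0$ be a large integer. Below, $o(\cdot)$ refers to $k_0\to\infty$ and is uniform in $n$. Set
$$k_n=k_0^{B^n},\qquad \tau_n=k_n^{-2},\qquad \varepsilon_n=k_n^{-1/2},$$
$$\mathcal F_1=\{k_1\},\qquad \mathcal F_n=k_n+(\mathcal F_{n-1}\cup\{0\}).$$
The set $\mathcal F_n$ has $n$ elements and lies in $[k_n,k_n+2k_{n-1}]$. For a given $n\ge2$ abbreviate
$$K=k_n,\quad L=k_{n-1},\quad d=k_{n-2},\quad I_n=[\tau_n,\tau_{n-1}],\quad G=\max_{I_n}\Phi_K,\quad \Theta_n=\int_{I_n}e^{2\Phi_K}.$$

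Substituting $\tau=xK^{\delta-1/2}$ shows that $C^{-1}K^\delta\le G\le CK^\delta$. Since $\Phi_K'\le C\sqrt K$, we have $\Phi_K\ge G-C$ on a subinterval of $I_n$ of length $K^{-1/2}$ to the left of a maximizer. Thus
$$C^{-1}K^{-1/2}e^{2G}\le\Theta_n\le e^{2G}. \tag{8.9}$$

Define amplitudes $a_n=e^{-\alpha_n}$ by
$$\alpha_1=k_1^{2N+1},\qquad a_{n-1}=\tfrac12L\,\Theta_n\,a_n^2 . \tag{8.10}$$
Writing $\alpha=\alpha_{n-1}$, we get
$$\alpha_n=G+\alpha/2+O(\log K). \tag{8.11}$$
As $K^\delta\ge L^{2N+2}$, induction gives
$$C^{-1}L^\delta\le\alpha\le L^{2N+1},\qquad G\le\alpha_n\le2G,\qquad \alpha=o(\alpha_n),\qquad d+\log K=o(\alpha). \tag{8.12}$$

Let $\hat\tau=C_1K^{-2/(2N+1)}\in I_n$, with $C_1$ a large fixed constant. The bounds on $\nu$ give, for $k\in\mathcal F_n$,
$$KM(\hat\tau)\le CL^{-2},\qquad \Phi_k(\tau)\le-\tau^{-N}\ \text{ on }[\hat\tau,\tau_{n-1}],\qquad \Phi_k(\tau_{n-1})\le-K. \tag{8.13}$$
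Indeed, for $\tau\ge\hat\tau$ we have $k^{3/2}\tau^N\ge K^{1/2}$, so $\Phi_k\le-\frac12k^2M$, and also $k^2\tau^{N+1}\ge C_1^{2N+1}\tau^{-N}$. At the other endpoint,
$$k^2M(\tau_n)\le\sqrt k\,\Lambda(\tau_n)\le1/K,\qquad k\in\mathcal F_n. \tag{8.14}$$

For $n\ge1$ define
$$w_n(k)=\min\Big\{\tau_n^{-N},\ (1-\varepsilon_n)\min_{k=mk_n+j}\big(|j|+\tfrac12\alpha_n|m|\big)\Big\},$$
where $m,j$ range over the integers. Let $\mathcal S_n$ consist of the real functions $Z^0+Z^1$ such that
$$Z^0=\sum_{k\in\mathcal F_n}\big(ia_n\zeta_ke^{ik\phi}+\text{complex conjugate}\big),\qquad |\zeta_k-Z_*|_k\le\varepsilon_n,\qquad \|Z^1\|_{w_n}\le a_n^{2/3}.$$
Steps 5 and 6 prove the following.

*Claim. Let $k_0$ be large and $n\ge2$. Every initial value in $\mathcal S_n$ at $\tau_n$ gives a solution of (8.4) on $I_n$ with $Z(\tau_{n-1})\in\mathcal S_{n-1}$ and $\sup_{I_n}\|Z\|_0\le e^{-\alpha_{n-1}/5}$.*

**Step 5. An admissible weight on $I_n$.** On $\mathbb Z^2$ define the even subadditive function
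$$\omega(m,j)=|m|+\min_{j=m'L+j'}\Big(|j'|+\frac\alpha2\Big|m'-\frac m2\Big|\Big).$$
It satisfies
$$|j|\le L\omega,\qquad |mK+j|\le2K\omega,\qquad \omega\le|j|+(1+\alpha/4)|m| . \tag{8.15}$$
Put $\eta(\tau)=\tau+L\Lambda(\tau)+2KL\,M(\min(\tau,\hat\tau))$. By (8.13), $\eta\le C/L\le\varepsilon_{n-1}-\varepsilon_n$ on $I_n$. Define
$$w_{m,j}(\tau)=(G-\Phi_K(\tau))\sqrt{|m|}+(1-\varepsilon_n-\eta(\tau))\,\omega(m,j),$$
$$w(\tau,k)=\min\Big\{\tau^{-N},\ \inf_{k=mK+j}w_{m,j}(\tau)\Big\}.$$
The function $w_{m,j}$ is nonnegative, even and subadditive in $(m,j)$. Taking the infimum over representations and truncating by a constant preserve these properties. By (8.13), terms with $m\ne0$ can be omitted from the infimum when $\tau\ge\hat\tau$.

Let $k=mK+j$. Then $\sqrt{|k|}\le\sqrt{|m|K}+|j|$. For $m\ne0$,
$$k^2\ge2K|k|-K^2\ge\sqrt{|m|}\,K^2-2K|j|,$$
and the resulting lower bound is trivial for $m=0$. Hence
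$$\Phi_k'\le\sqrt{|m|}\,\Phi_K'+(\Lambda'+2K\nu)|j| .$$
When $m=0$ we also have $\Phi_k'\le\Lambda'|j|$. By (8.15), it follows that
$$(w_{m,j}+\Phi_k)'\le-\omega(m,j)\le-\frac{|k|}{2K}\qquad\text{if }\tau<\hat\tau\text{ or }m=0.$$
For the truncation, since $\tau\le\tau_1$ is small,
$$(\tau^{-N}+\Phi_k)'+|k|\le-N\tau^{-N-1}+C|k|-\nu k^2\le-N\tau^{-N-1}+C\tau^{-N}\le0 .$$
On each side of $\hat\tau$, the function $w(\tau,k)+\Phi_k(\tau)+|k|\tau/(2K)$ is thus an infimum of nonincreasing functions. By (8.5), $w$ is $\mu$-admissible with $\mu=1/(4K)$.

At the endpoints of $I_n$,
$$w(\tau_{n-1},\cdot)\ge w_{n-1},\qquad w(\tau_n,\cdot)\le w_n+\tfrac59\alpha_n . \tag{8.16}$$
The first inequality holds because only $m=0$ matters there. For the second, (8.12), (8.14) and (8.15) give
$$w_{m,j}(\tau_n)\le(1-\varepsilon_n)|j|+\alpha_n\big(\sqrt{|m|}+0.04|m|\big).$$
Now use $\sqrt{|m|}\le0.45|m|+\frac59$ and $(1-\varepsilon_n)/2\ge0.49$.

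**Step 6. One packet produces the next.** Let $Z^0+Z^1\in\mathcal S_n$ and $R=e^{-0.24\alpha}$. For $j\in\mathcal F_{n-1}\cup\{0\}$ we have $\omega(1,j)\le\alpha/4+2d+1$. Also $(2K)^{1/B^2}\le2d$. By (8.11), (8.12) and (8.16),
$$\|Z^0\|_{w(\tau_n)}\le a_ne^{G+\alpha/4+o(\alpha)}\le R,\qquad \|Z^1\|_{w(\tau_n)}\le a_n^{1/9}\le R^3 .$$
Since $R/\mu^3=o(1)$, Step 3 applies. It gives a solution with $[Z]\le e^{-\alpha/5}$. At $\tau_{n-1}$, the remainder in (8.8) has $w_{n-1}$-norm at most
$$e^{-0.72\alpha+o(\alpha)}=o(a_{n-1}^{2/3}).$$

It remains to compute $Z^\flat+\mathcal T(P^\flat g^\flat)$ at $\tau_{n-1}$. For $k\in\mathcal F_n$ and $\tau\in I_n$,
$$g_k^\flat(\tau)=\frac{ia_n}2\,e^{\varsigma\sqrt K\Lambda(\tau)-K^2M(\tau)}\big(g_*+O(1/L)\big)+O(a_n). \tag{8.17}$$
For $\tau\le\hat\tau$ this follows from (8.6): by (8.13) and (8.14), replacing $k$ by $K$ and $\tau_n$ by $0$ changes the exponent by $O(1/L)$. For $\tau\ge\hat\tau$, both $g_k^\flat$ and the main term are $O(a_n)$, by (8.6) and (8.13).

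The exponential in (8.17) has modulus $e^{\Phi_K}$. Since $\ell(\tau)g_*=1+O(\tau)$, the same formula holds for $P^\flat_k$ with $g_*$ replaced by $1$. We also note that, for $|j|\le2L$ and $s\in I_n$,
$$S_j(\tau_{n-1},s)=\mathrm{Id}+O(1/L)\quad\text{in the operator norm of }|\cdot|_j, \tag{8.18}$$
because $\sqrt L\,\tau_{n-1}+L^2M(\tau_{n-1})\le C/L$.

Up to complex conjugation, there are three kinds of terms.

*(a) Frequencies $k$ and $k+k'$, with $k,k'\in\mathcal F_n$.* We have $\Phi'_{k+k'}\le\Phi'_k+\Phi'_{k'}$. By (8.5), (8.13) and (8.14), these terms have total size at most $K^Ce^{-K}$ at $\tau_{n-1}$. Their weights are $e^{o(K)}$, since $w_{n-1}\le L^{2N}$. As $\alpha=o(K)$, their $w_{n-1}$-norm is $o(a_{n-1}^{2/3})$.

*(b) Differences $(K+j)-(K+j')$, with $j,j'$ both zero or both in $\mathcal F_{n-1}$.* These frequencies have modulus at most $2d$, so their weights are $e^{o(\alpha)}$. By (8.17), (8.18) and (8.11), their total size is at most $K^Ca_n^2e^{2G}=e^{-\alpha+o(\alpha)}$. Their $w_{n-1}$-norm is again $o(a_{n-1}^{2/3})$.

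*(c) Differences $(K+j)-K=j$, with $j\in\mathcal F_{n-1}$.* By (8.17), the $j$-th coefficient of $P^\flat g^\flat$ is
$$P^\flat_{K+j}\,\overline{g^\flat_K}+\overline{P^\flat_K}\,g^\flat_{K+j}=\frac{a_n^2}2e^{2\Phi_K}\big(g_*+O(1/L)\big)+O(a_n^2e^G).$$
By (8.9), $e^G\le\Theta_n/L$. Moreover $ij+1-p=iL(1+O(d/L))$. Using (8.18) and (8.10), we obtain in the norm $|\cdot|_j$
$$\mathcal T(P^\flat g^\flat)_j(\tau_{n-1})=\frac i2L\Theta_na_n^2\big(Z_*+O(d/L)\big)=ia_{n-1}\big(Z_*+O(d/L)\big).$$

Since $d/L=o(\varepsilon_{n-1})$, the terms (c) form the packet required in $\mathcal S_{n-1}$. The terms (a) and (b), together with the remainder from (8.8), form its part $Z^1$. This proves the Claim.

**Step 7. The interval $[\tau_1,t_0]$.** Here $\nu$ may vanish again, so we use an analytic weight. Let $\chi$ be piecewise linear, with $\chi(\tau_1)=\chi(t_0)=0$ and $\chi(\tau_*)=1$. Put
$$w(\tau,k)=\chi(\tau)|k|+C_2\int_\tau^{t_0}s^{-N}ds,\qquad \mu=\min\{1,1/(4t_0)\}.$$
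For a large constant $C_2$,
$$\partial_\tau w+C\sqrt{|k|}-\nu k^2+2\mu|k|\le0 .$$
On $[\tau_1,\tau_*]$ this follows from $C|k|-\nu k^2\le C'\tau^{-N}$. On $[\tau_*,t_0]$ it follows from $\chi'\le-1/t_0$. By the version of (8.5) valid on $[0,t_0]$, the weight is $\mu$-admissible.

Now $w(\tau_1,\cdot)\le Ck_1^{2N}=o(\alpha_1)$. Every element of $\mathcal S_1$ therefore has $w(\tau_1)$-norm at most $e^{-\alpha_1/2}$. Step 3 continues it to $\tau=t_0$, with $\|Z\|_0\le e^{-\alpha_1/5}$.

**Step 8. Passage to the limit.** For each $n^*\ge2$, start at $\tau_{n^*}$ from the element of $\mathcal S_{n^*}$ with $\zeta_k=Z_*$ and $Z^1=0$. The Claim and Step 7 give a solution on $[\tau_{n^*},t_0]$ that passes through $\mathcal S_n$ for every $n\le n^*$. The bounds on $\|Z\|_0$ do not depend on $n^*$, so each Fourier coefficient is uniformly Lipschitz in $\tau$.

By the Arzelà–Ascoli theorem in the weak topology, and a diagonal argument, $Z_k(\tau)$ converges weakly along a subsequence for all $k$ and all $\tau>0$. The Fourier tails are uniformly small. Hence the scalar functions $u$ and $P$ converge uniformly in $\phi$, and the coefficients of $Pg/(1+u)$ converge weakly. By dominated convergence, the limit solves the integrated form of (8.4). It satisfies the same bounds.

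These bounds give $\|Z(\tau)\|_0\to0$ as $\tau\downarrow0$. Extend $Z$ by zero to $\tau\le0$. It is then continuous in time with values in every $C^j$, and it solves the integrated equation across $\tau=0$. Repeated use of the equation shows that $Z\in C_b^\infty$, with every $C^j$ norm tending to zero as $k_0\to\infty$.

Lemma 6.1 and Proposition 4.2 yield a regular subgame perfect strategy. By (4.4), it equals $(\bar\pi,\bar c)$ on $[t_0,T]$ and tends to $(\bar\pi,\bar c)$ in every $C^j$ norm as $k_0\to\infty$.

To see that it is new, note that $w_2(k_2)\ge0.49\alpha_2$, because $\alpha_2\le k_2$. The part $Z^1$ of an element of $\mathcal S_2$ therefore contributes $o(a_2)$ at frequency $k_2$. Every approximating solution, and so also the limit, satisfies
$$P_{k_2}(\tau_2)=ia_2(1+o(1))\ne0 .$$
The first equation of (6.1) shows that $u_{k_2}$ is not identically zero. Since $\partial_x(xc)=1/(v(1+u))$, the consumption ratio depends on wealth.

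Finally, the translates $Z(\tau,\phi+\phi_0)$, $0\le\phi_0<2\pi/k_2$, are distinct solutions with the same properties. By Proposition 4.2 they give distinct strategies. $\square$

### 8.3 Uniqueness and the Corollaries

**Proof** (Theorem 5.2). Let $(u,g)$ correspond to a regular subgame perfect strategy, and fix $t_1\in(0,T)$. Constants may depend on both.

Let $\mathcal G(t,s)$ be the evolution operators of $\mathcal D$. They average a function over a deterministic translation plus the Gaussian vector $(\int_t^sb\,dW,-\int_t^s\theta\,dW)$. Conditioning on the first component gives
$$\|\partial_\xi\mathcal G(t,s)F\|_\infty\le\Sigma(t,s)^{-1/2}\|F\|_\infty .$$
The first equation of (6.1) gives
$$u(t')=\int_{t'}^Te^{-\int_{t'}^s1/v}\,\mathcal G(t',s)(\partial_\xi-p)P(s)\,ds.$$
Therefore, for $t_1\le t<t'$,
$$\|\mathcal G(t,t')u(t')\|_\infty\le C\int_{t'}^T\big(1+\Sigma(t,s)^{-1/2}\big)\|g(s)\|_\infty\,ds .$$

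In the second equation of (6.1), every term on the right except $uf$ is bounded by $C\|g\|_\infty$. For the last term, this is because $Pg$ is quadratic in $g$ and the derivatives of $u$ and $g$ are bounded. Also $f(T)=0$, so $\|f(t')\|\le C(T-t)$ for $t'\ge t$. Duhamel's formula and Fubini's theorem yield
$$\|g(t)\|_\infty\le C\int_t^T\Big(1+\frac{(T-t)(s-t)}{\Sigma(t,s)^{1/2}}\Big)\|g(s)\|_\infty\,ds\le C\int_t^T\frac{\|g(s)\|_\infty}{\sqrt{s-t}}\,ds .$$
The kernel is integrable, so $g=0$ on $[t_1,T]$, and then $u=0$ there. Let $t_1\downarrow0$ and use continuity at $t=0$. $\square$

**Proof** (Corollary 5.3). Suppose that $\bar\pi$ is not monotone. It then has a nondegenerate critical point $t_0\in(0,T)$. With $\beta=\theta(t_0)/\sigma(t_0)$, the function $\beta\sigma-\theta$ has a double zero at $t_0$. Present bias and (4.5) give $Q(t_0)<\rho(t_0,t_0)$. Theorem 5.1 applies.

Suppose that $\bar\pi$ is monotone. It has no interior critical point, since a nondegenerate one would be a strict local extremum. Its derivative has at most a simple zero at $T$. Hence $|(\theta/\sigma)'(t)|\ge C^{-1}(T-t)$ on each $[t_1,T]$.

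On $[t,(t+s)/2]$ the slope of $\theta/\sigma$ thus has modulus at least $(T-t)/(2C)$. Integrating $\sigma^2(\beta-\theta/\sigma)^2$ over this interval gives the hypothesis of Theorem 5.2. $\square$

**Proof** (Corollary 5.4). Put $\rho_0=-h_0'(0)$. If $h_0$ is exponential, then $\ell_1\mathcal J=\rho_0\ell_0\mathcal J$, so $q\equiv\rho_0$. Equation (4.3) is then linear, and $A=\bar A$.

Now let $h_0$ be non exponential, and put $D=h_0'+\rho_0h_0$. If $Q\equiv\rho_0$ on $(0,T)$, then (4.5) gives
$$D(T-t)\,e^{\int_t^T\kappa}+\int_t^TD(s-t)\,e^{\int_t^s\kappa}\,ds=0 .$$
Hence $|D(z)|\le C\int_0^z|D|$ on $[0,T]$. This forces $D=0$, a contradiction.

So $Q(t_0)\ne\rho_0$ for some $t_0\in(0,T)$. Take the fund with equity share $\varpi(t)=\theta(t)/\sigma(t)+(t-t_0)^2$. Then $b-\theta=\sigma(t)(t-t_0)^2$, and Theorem 5.1 applies with $\beta=1$. $\square$
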